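# A Counting Proof of the Generalized Forward-Backward Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a sequence model often calls for higher moments of additive features, summed over exponentially many label sequences. Azuma and Matsumoto showed that a generalized forward-backward algorithm computes such sums. The existing proofs are algebraic: they use the binomial theorem, a specially constructed semiring, or derivatives of a generating function. In this paper, we give a direct proof by counting. The desired sum is the total weight of paths carrying numbered tokens, and each formula of the algorithm lists the choices made in building such a path. The proof covers any number of features, all orders and arbitrary complex weights, with no lemma and no chain of calculations. We also correct the Fourier-transformed form of the algorithm.

## 1 Introduction

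Probabilistic models for sequential labeling, such as Conditional Random Fields [1], give a weight to every labeling of an input. Learning with these models involves sums over all labelings. There are too many labelings to list, but they can be represented as the paths $\pi$ of a small graph. Suppose that the weight $\Phi(\pi)$ is a product of local factors and that a feature $F(\pi)$ is a sum of local terms. The ordinary forward-backward algorithm then evaluates

$$\sum_{\pi}\Phi(\pi)\qquad\text{and}\qquad\sum_{\pi}\Phi(\pi)F(\pi)\ . \tag{1}$$

Covariances and higher derivatives of the likelihood lead to the more general form

$$\sum_{\pi}\Phi(\pi)F_1(\pi)^{n_1}\cdots F_K(\pi)^{n_K}\ . \tag{2}$$

The main result of Azuma and Matsumoto [2] is a forward recursion for (2), together with a forward-backward version. Heim et al. [3] had obtained closely related recursions in coding theory. Both papers argue by induction with the binomial theorem. Other studies derive such recursions from semirings [4–6] or from generating functions [7]. The last method gives the shortest earlier proof that we know.

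We want a proof in which the recursions can be read off directly. The idea is to represent each factor $F_k(\pi)$ in (2) by a token, to be placed somewhere on $\pi$. A binomial coefficient in the algorithm then records which tokens lie on one side of a cut. The technique is classical: it is the pointing and labeled product of enumerative combinatorics [8]. Our contribution is its use as a complete proof of the theorems of [2], which we have not seen elsewhere.

Section 2 states and proves the theorems. Section 3 compares the proof with earlier ones. Section 4 draws a consequence for the computational cost, and Sect. 5 concludes.

## 2 A Counting Proof of the Algorithm

Let $G=(V,E)$ be a finite directed acyclic graph with a unique node src of in-degree zero and a unique node snk of out-degree zero. All paths are directed, and $\Psi(G)$ is the set of paths from src to snk. We write $\mathrm{prev}(v)$ and $\mathrm{next}(v)$ for the sets of immediate predecessors and successors of $v$.

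Given functions $\phi,f_1,\ldots,f_K:V\to\mathbb{C}$, put

$$\Phi(\pi):=\prod_{v\in\pi}\phi(v)\ ,\qquad F_k(\pi):=\sum_{v\in\pi}f_k(v)\ .$$

The symbols $\boldsymbol n$ and $\boldsymbol m$ denote $K$-tuples of non-negative integers, compared and subtracted componentwise. With $0^0:=1$, we abbreviate

$$\binom{\boldsymbol n}{\boldsymbol m}:=\prod_k\binom{n_k}{m_k}\ ,\qquad \boldsymbol f(v)^{\boldsymbol m}:=\prod_k f_k(v)^{m_k}\ ,\qquad \boldsymbol F(\pi)^{\boldsymbol n}:=\prod_k F_k(\pi)^{n_k}\ .$$

### 2.1 Standard Formulation

Apart from these abbreviations, the following two statements are exactly Theorems 1 and 2 of [2].

**Theorem 1 (Generalized Forward Algorithm [2]).** *For every $\boldsymbol n$,*

$$\sum_{\pi\in\Psi(G)}\Phi(\pi)\boldsymbol F(\pi)^{\boldsymbol n}=\alpha_{\boldsymbol n}(\mathrm{snk})\ , \tag{3}$$

*where $\alpha$ is determined, in topological order, by*

$$\begin{aligned}
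\alpha_{\boldsymbol n}(\mathrm{src})&:=\phi(\mathrm{src})\boldsymbol f(\mathrm{src})^{\boldsymbol n}\ ,\\
\alpha_{\boldsymbol n}(v)&:=\sum_{\boldsymbol m\le\boldsymbol n}\binom{\boldsymbol n}{\boldsymbol m}\phi(v)\boldsymbol f(v)^{\boldsymbol m}\sum_{u\in\mathrm{prev}(v)}\alpha_{\boldsymbol n-\boldsymbol m}(u)\qquad(v\ne\mathrm{src})\ .
\end{aligned} \tag{4}$$

*Proof.* Take $\boldsymbol n$ tokens, meaning $n_k$ numbered tokens of color $k$ for each $k$. A *marked path* is a path with each token placed on one of its nodes, and tokens may share a node. Its *weight* is the product of $\phi(v)$ for each of its nodes $v$ and $f_k(v)$ for each token of color $k$ lying on a node $v$. A term in the expansion of $\boldsymbol F(\pi)^{\boldsymbol n}$ chooses one node of $\pi$ for each factor, which is the same as placing the tokens. Hence the left-hand side of (3) is the total weight of the marked paths from src to snk.

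It is therefore enough to see that the total weight of the paths from src to $v$ marked with $\boldsymbol n$ tokens obeys (4), for it then equals $\alpha_{\boldsymbol n}(v)$. If $v=\mathrm{src}$, all tokens lie on src, which gives the first line. Otherwise, each marked path with $\boldsymbol m$ tokens on $v$ is obtained exactly once by choosing

1. which tokens lie on $v$, in $\binom{\boldsymbol n}{\boldsymbol m}$ ways,
2. the preceding node $u\in\mathrm{prev}(v)$, and
3. a path from src to $u$ marked with the other $\boldsymbol n-\boldsymbol m$ tokens.

Its weight is $\phi(v)\boldsymbol f(v)^{\boldsymbol m}$ times the weight of the shorter marked path. Weights do not depend on the numbers written on the tokens, so summing over these choices gives the second line. □

The second theorem has one more feature, which is kept out of the recursions. This is useful when many sparse features are to be tried in that position. For us, it means one more token.

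**Theorem 2 (Generalized Forward-backward Algorithm [2]).** *Let also $\acute f:V\to\mathbb{C}$ and $\acute F(\pi):=\sum_{v\in\pi}\acute f(v)$. For every $\boldsymbol n$,*

$$\sum_{\pi\in\Psi(G)}\Phi(\pi)\boldsymbol F(\pi)^{\boldsymbol n}\acute F(\pi)=\sum_{v\in V}\acute f(v)\sum_{\boldsymbol m\le\boldsymbol n}\binom{\boldsymbol n}{\boldsymbol m}\alpha_{\boldsymbol m}(v)\beta_{\boldsymbol n-\boldsymbol m}(v)\ , \tag{5}$$

*where $\beta$ is determined, in reverse topological order, by*

$$\begin{aligned}
\beta_{\boldsymbol 0}(\mathrm{snk})&:=1\ ,\qquad \beta_{\boldsymbol n}(\mathrm{snk}):=0\quad(\boldsymbol n\ne\boldsymbol 0)\ ,\\
\beta_{\boldsymbol n}(v)&:=\sum_{u\in\mathrm{next}(v)}\ \sum_{\boldsymbol m\le\boldsymbol n}\binom{\boldsymbol n}{\boldsymbol m}\phi(u)\boldsymbol f(u)^{\boldsymbol m}\beta_{\boldsymbol n-\boldsymbol m}(u)\qquad(v\ne\mathrm{snk})\ .
\end{aligned} \tag{6}$$

*Proof.* A *tail* of $v$ is a path from $v$ to snk with $v$ deleted. The only tail of snk is empty, so it has weight 1 and can hold no token. A marked tail of any other $v$ consists of a first node $u\in\mathrm{next}(v)$, the set of tokens on $u$, and a tail of $u$ marked with the rest. Thus the total weight of the tails of $v$ marked with $\boldsymbol n$ tokens obeys (6), and equals $\beta_{\boldsymbol n}(v)$.

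Now add an extra token, which contributes $\acute f(v)$ when it lies on $v$. As before, the left-hand side of (5) is the total weight of the paths from src to snk marked with all the tokens. Cut such a path just after the node $v$ holding the extra token. If $\boldsymbol m$ ordinary tokens lie before the cut, there are $\binom{\boldsymbol n}{\boldsymbol m}$ choices for them. The two pieces are a path from src to $v$ marked with these tokens and a tail of $v$ marked with the rest. Since $G$ is acyclic, any two such pieces join into exactly one marked path. The extra token and the two pieces contribute $\acute f(v)$, $\alpha_{\boldsymbol m}(v)$ and $\beta_{\boldsymbol n-\boldsymbol m}(v)$ in total, which gives (5). □

This completes the proof of the main result. We never subtract or divide weights, so zero weights need no care. For the same reason, both proofs hold unchanged over any commutative semiring, a generality also reached in [3, 6].

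The cost bounds of [2] are visible in the formulas. Put $R:=\prod_k(n_k+1)$. Each table has $R$ entries per node, and each sum over $\boldsymbol m$ has at most $R$ terms. If binomial coefficients and powers have unit cost, the time is $O((|V|+|E|)R^2)$ and the space is $O(|V|R)$.

### 2.2 Fourier-Transformed Formulation

Theorems 3 and 4 of [2] restate the algorithm under a discrete Fourier transform. Nothing above depends on them, but they need a correction.

Let $K=1$ and $f:=f_1$, $F:=F_1$, and suppose that the orders $0\le n<N$ are wanted. Put $p_v(z):=\sum_{m<N}f(v)^mz^m/m!$, and let $\omega$ be a primitive $M$-th root of unity. For $0\le j<M$, the transformed algorithm is

$$\begin{aligned}
&\tilde\alpha_j(\mathrm{src}):=\phi(\mathrm{src})p_{\mathrm{src}}(\omega^j)\ ,\qquad \tilde\alpha_j(v):=\phi(v)p_v(\omega^j)\sum_{u\in\mathrm{prev}(v)}\tilde\alpha_j(u)\quad(v\neq\mathrm{src})\ ,\\
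&\tilde\beta_j(\mathrm{snk}):=1\ ,\qquad \tilde\beta_j(v):=\sum_{u\in\mathrm{next}(v)}\phi(u)p_u(\omega^j)\tilde\beta_j(u)\quad(v\neq\mathrm{snk})\ ,\\
&\tilde S_j:=\sum_{v\in V}\acute f(v)\tilde\alpha_j(v)\tilde\beta_j(v)\ .
\end{aligned} \tag{7}$$

In [2], the identities (8) below are asserted with $M=2N$. They can fail for this length. Take a chain of four nodes with $\phi=f=1$, $N=2$ and $\omega=-i$. Then $\tilde\alpha(\mathrm{snk})=(16,-4,0,-4)$. Entry $0$ of its inverse transform is $2$, whereas $\alpha_0(\mathrm{snk})=1$. Taking $\acute f$ to be the indicator of snk refutes the second identity as well. A longer transform restores both.

**Theorem 3 (Corrected Fourier-transformed Algorithms).** *Suppose that every path has at most $L$ nodes and that $M>L(N-1)$. Then, for $0\le n<N$ and $v\in V$,*

$$\frac{\alpha_n(v)}{n!}=\frac1M\sum_{j=0}^{M-1}\omega^{-jn}\tilde\alpha_j(v)\ ,\qquad
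\frac1{n!}\sum_{\pi\in\Psi(G)}\Phi(\pi)F(\pi)^n\acute F(\pi)=\frac1M\sum_{j=0}^{M-1}\omega^{-jn}\tilde S_j\ . \tag{8}$$

*Proof.* Run (7) with an indeterminate $z$ in place of $\omega^j$, obtaining polynomials $A_v$, $B_v$ and $S$. For $n<N$, the recursions for their coefficients of $z^n$ are (4), (6) and (5) divided by $n!$. So the left-hand sides of (8) are the coefficients of $z^n$ in $A_v$ and $S$.

Both polynomials are linear combinations of products of the $p_u$ along paths, so their degrees are at most $L(N-1)<M$. Since $\sum_j\omega^{jr}=0$ for $0<|r|<M$, the right-hand sides of (8) extract the same coefficients. □

## 3 Relation to Earlier Proofs

Every proof discussed here, including ours, splits a path at a node and uses the fact that a recursion along a topological order has only one solution. The proofs differ in what else they need.

### 3.1 Induction with the Binomial Theorem

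Heim et al. [3] and Azuma and Matsumoto [2] substitute the inductive hypothesis into the recursion, exchange sums, and reassemble a power by the binomial theorem. A further calculation combines the forward and backward variables. Both papers write out the argument for one feature and indicate the extension to several.

These proofs are the closest to ours, because counting subsets of tokens is also how one proves the binomial theorem. The difference is that they keep the powers $F(\pi)^n$ intact, and so must take them apart or rebuild them at every cut. We expand once at the outset. After that every weight is a plain product, and cutting a path merely separates its factors. No calculation remains, and several features require only several colors.

### 3.2 Semirings

Li and Eisner [4] compute first and second moments with expectation semirings. Ilić et al. [5] treat cross-moments of all orders on factor graphs. Azuma et al. [6] develop a general framework that includes binomial convolution semirings and tensor products.

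To obtain Th. 1 in this way, one checks that binomial convolution defines a semiring and that $x\mapsto(x^n)_n$ turns sums into convolutions, which is the binomial theorem again. One then proves the forward algorithm over a semiring. These frameworks have many other uses, but Th. 1 and Th. 2 do not require their construction.

### 3.3 Generating Functions

Ilić et al. [7] differentiate a recursion for the moment generating function of a stochastic grammar. In our setting, their argument runs as follows. Let $Z_v(\boldsymbol t)$ be the sum of $\Phi(\pi)e^{\boldsymbol t\cdot\boldsymbol F(\pi)}$ over the paths from src to $v$. Splitting off the last node and using $e^{x+y}=e^xe^y$ gives

$$Z_v(\boldsymbol t)=\phi(v)e^{\boldsymbol t\cdot\boldsymbol f(v)}\sum_{u\in\mathrm{prev}(v)}Z_u(\boldsymbol t)\qquad(v\ne\mathrm{src})\ . \tag{9}$$

One then identifies the derivatives at $\boldsymbol t=\boldsymbol 0$ with the moments, and applies the multivariate Leibniz formula to turn (9) into (4).

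This is short on the page, but it proves a different recursion first and then translates it. The binomial coefficients are supplied by the quoted Leibniz formula, which needs an induction or a subset count of its own. Comparing coefficients of formal series avoids derivatives, but then the exponential law is the binomial theorem in all degrees. In the counting proof, splitting off the last node yields (4) itself, so there is no translation stage.

Table 1 summarizes the comparison. The earlier proofs are not long, and the saving we claim is in steps and prerequisites.

**Table 1.** What each proof uses besides splitting paths and the laws of addition and multiplication

| Proof | Objects introduced | Further facts used |
|---|---|---|
| Induction [2, 3] | none | binomial theorem, for each feature at each cut |
| Semirings [4–6] | a semiring of arrays | semiring axioms for convolution; binomial theorem |
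| Generating functions [7] | a function of $K$ variables per node | exponential law; moments as derivatives; Leibniz formula |
| This paper | tokens | $\binom nm$ counts the $m$-subsets of an $n$-set |

## 4 Further Possibilities

Recursion (4) places tokens of all colors on a node at once. It is cheaper to place one color at a time.

For $K\ge1$, replace each node $v$ by a chain $v_1\to\cdots\to v_K$, with incoming arcs entering $v_1$ and outgoing arcs leaving $v_K$. Put $\phi(v_1):=\phi(v)$ and $\phi(v_k):=1$ for $k>1$. Reserve $v_k$ for color $k$ by setting $f_k(v_k):=f_k(v)$ and $f_j(v_k):=0$ for $j\ne k$. The paths from source to sink correspond one-to-one to the old ones, with the same $\Phi$ and $F_k$.

At $v_k$, only those $\boldsymbol m$ that vanish outside coordinate $k$ contribute to (4), and there are at most $n_k+1$ of them. If the sums over predecessors are formed once per node and index, Th. 1 evaluates (2) in time

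$$O\Bigl(R\,\Bigl(|E|+|V|\sum_{k=1}^K(n_k+1)\Bigr)\Bigr)\ . \tag{10}$$

For $n_1=\cdots=n_K=1$, the factor $4^K$ in the bound of Sect. 2.1 thus becomes $O(K2^K)$. This is an instance of the coordinate-by-coordinate evaluation that goes back to Yates [9].

## 5 Conclusion

We proved the generalized forward and forward-backward theorems of Azuma and Matsumoto in full generality by counting marked paths. The forward recursion removes the last node, the backward recursion removes the first, and the formula combining them cuts at an extra token. We also gave a transform length for which the Fourier-transformed versions are valid.
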